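\documentclass[aps,prl,reprint,amsmath,amssymb]{revtex4-2}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\ub}{\underline{\beta}}
\newcommand{\vt}{\vartheta}

\begin{document}
\title{Optimal Tuning of Avalanche Tail Exponents in Gaussian Networks of Finite Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Activation design has been proposed as a way to select the universality class of avalanches in random deep neural networks (DNNs). I determine how accurately this can be done in the far tails, for fully connected Gaussian networks of fixed width $N$ and unlimited depth, with the same activation in every layer. No measurable activation gives power-law tails to both size and duration. For target exponents $\tau_s,\tau_d>1$ with $\gamma=(\tau_d-1)/(\tau_s-1)>1$, the least possible relative error in the tail exponents is exactly $1/[N(\gamma-1)-1]$ once $N$ reaches an explicit threshold. A second formula covers all other cases. A smooth, monotone, unbounded staircase, adapted to $N$ and the target, attains the optimum. For mean-field directed percolation the optimal error is $1/(N-1)$ at every $N\ge6$. These results are asymptotic in depth and do not exclude scaling over finite windows.
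\end{abstract}

\maketitle

Bursts of activity with no characteristic scale are the usual evidence that a neural system lies near a critical point~\cite{beggs,sethna}. Three signatures are commonly sought: i) a power law $P(S)\sim S^{-\tau_s}$ for avalanche sizes, ii) a power law $P(D)\sim D^{-\tau_d}$ for durations, and iii) the growth $S\sim D^\gamma$ with $\gamma=(\tau_d-1)/(\tau_s-1)$. In random DNNs, where depth plays the role of time, mean-field theory locates a critical line~\cite{schoenholz}, and simulations find absorbing-state scaling~\cite{tamai} and avalanches with these signatures~\cite{brains}. Ghavasieh~\cite{source} proposed that the activation function selects their universality class. A diffusion approximation, combined with excursion theory~\cite{disanto} and tested numerically, gave two classes: mean-field directed percolation (DP), with $(\tau_s,\tau_d,\gamma)=(3/2,2,2)$, and random walk (RW), with $(4/3,3/2,3/2)$. Later work tuned the depth scaling of wide networks by mixing activations~\cite{lesser} and found RW avalanches in the distance between two inputs~\cite{caesar}. For $\tanh$, the finite-width dynamics has been treated rigorously, including metastability caused by rounding~\cite{avelin}.

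These studies leave open how far the tuning can be pushed. An activation has much more freedom than its first few Taylor coefficients, and if it is unbounded, finite width need not cut avalanches off. Other Markov chains on a half line do have power-law tails for duration and size at once~\cite{hmw}. One might therefore expect a suitable activation to realize either class exactly, or to produce new ones.

Here I settle this question for the far tails of fully connected Gaussian networks at fixed width. I first show that no activation satisfies both i) and ii). A network can produce long avalanches of polynomial size only by trapping its activity. A trap of lifetime $e^\lambda$ needs an interval of length about $2\lambda/N$ in log-variance to itself, and too few traps fit to supply every time scale.

I then construct staircase activations that pack the traps as tightly as this allows. The two results match and give the least possible error for every target $\tau_s,\tau_d>1$ and every width. In particular, each pair with $\tau_d>\tau_s>1$ can be approached to within $O(1/N)$, although none can be reached.

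Take $N$ neurons per layer, independent weights $W^\ell_{ij}\sim\mathcal N(0,\sigma_w^2/N)$ and biases $b^\ell_i\sim\mathcal N(0,\sigma_b^2)$, and a measurable activation $\phi:\mathbb R\to\mathbb R$. The pre-activations obey $z^\ell=W^\ell\phi(z^{\ell-1})+b^\ell$. Given the earlier layers, $z^\ell$ is exactly $\mathcal N(0,q_\ell I_N)$, with
\begin{equation}\label{eq:chain}
q_{\ell+1}=\frac{\sigma_w^2}{N}\sum_{i=1}^N\phi^2(z^\ell_i)+\sigma_b^2 .
\end{equation}
This is the chain simulated in Ref.~\cite{source}, and probabilities refer to the random weights and biases. An avalanche starts at a threshold $q_0=q_{\rm th}>0$, which rescaling sets to $1$. Its duration and size are
\begin{equation}
D=\min\{\ell\ge1:q_\ell<1\},\qquad S=\sum_{\ell=0}^{D-1}q_\ell\ge D .
\end{equation}
Define the lower and upper tail exponents
\begin{equation}
\begin{aligned}
\alpha_-&=\liminf_{t\to\infty}\frac{-\ln P(D>t)}{\ln t},\\
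\alpha_+&=\limsup_{t\to\infty}\frac{-\ln P(D>t)}{\ln t},
\end{aligned}
\end{equation}
and define $\beta_\pm$ in the same way for $S$. Signatures i) and ii), even with logarithmic corrections, require $\beta_\pm=\tau_s-1$ and $\alpha_\pm=\tau_d-1$. Throughout, $N\ge1$ is fixed, $c=N/2$, and
\begin{equation}
g(\vt)=1+\frac{1}{c(1-\vt)},\qquad 0<\vt<1 .
\end{equation}

Firstly, consider what no activation can do.

\smallskip
\emph{Theorem 1.}---If $\beta_->0$ and $\alpha_+<\infty$, then some $\vt\in(0,1)$ satisfies
\begin{equation}\label{eq:obstruction}
\alpha_-\le\vt\alpha_+,\qquad g(\vt)\,\beta_-\le\vt\alpha_+ .
\end{equation}
The same holds if the right side of Eq.~\eqref{eq:chain} is any measurable function of $z^\ell$ with values in $[0,\infty)$.
\smallskip

Thus a power law $P(D>t)=t^{-\alpha+o(1)}$ with $0<\alpha<\infty$ forces $\beta_-=0$, so that $\mathbb E S^p=\infty$ for every $p>0$. This excludes i). It also excludes any bound $\mathbb E[S\mid D]\le CD^\gamma$, which would give a finite small moment of $S$ by Jensen's inequality. A power law for durations alone is possible. For linear $\phi$ and $\sigma_b=0$, $\ln q_\ell$ is a random walk, and at zero drift $\alpha_\pm=1/2$~\cite{feller}.

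\emph{Proof.} Since $S\ge D$, we have $\alpha_-\ge\beta_->0$, and $D$ is almost surely finite. I begin by building regeneration points into the chain, in the spirit of the splitting method~\cite{split}. A Gaussian is a mixture of uniform laws on balls, as in slice sampling~\cite{neal}. Explicitly, write
\begin{equation}
z^\ell=\sqrt{q_\ell Y_\ell}\,V_\ell ,
\end{equation}
where $Y_\ell\sim\chi^2_{N+2}$, $V_\ell$ is uniform in the unit ball of $\mathbb R^N$, and all are independent. This is valid because the density of $\sqrt YV$ at $z$ is proportional to $\int_{|z|^2}^\infty e^{-y/2}dy$.

For an integer $j\ge0$, say that layer $\ell<D$ \emph{crosses level} $j$ if
\begin{equation}
|z^\ell|^2\le e^j\le q_\ell Y_\ell .
\end{equation}
List the crossings layer by layer, and by decreasing $j$ within a layer. Given the list up to a crossing of $j$, the current $z^\ell$ is uniform in the ball $\{|z|^2\le e^j\}$. The rest of the list depends only on $z^\ell$ and fresh randomness. The list is therefore a killed Markov chain on the levels.

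Let $M_j\le D$ count the crossings of $j$, and put $h_j=P(M_j\ge1)$. Then $h_j>0$, since layer $0$ can cross any level, and $h_j\to0$, since the list is finite. Given $M_j\ge1$, the count is geometric with a finite mean $G_j$:
\begin{equation}\label{eq:geom}
P(M_j>m)=h_j(1-1/G_j)^m,\qquad m=0,1,\dots
\end{equation}
I call $\pi_j=-\ln h_j$ the rarity of the level and $\lambda_j=\ln G_j$ its log-lifetime. Long-lived levels of different rarity must lie far apart.

\smallskip
\emph{Lemma 1.}---If $i<j$ and $|\pi_i-\pi_j|\ge1$, then $\lambda_j\le c(j-i)+1$.
\smallskip

Let $H_{ji}$ be the probability that a crossing of $j$ is ever followed by one of $i$. Since $h_i\ge h_jH_{ji}$ and $h_j\ge h_iH_{ij}$, one of $H_{ji},H_{ij}$ is at most $1/e$. After a crossing of $j$, the same layer crosses $i$ with probability $e^{-c(j-i)}$, the ratio of the volumes of the two balls. Hence the mean number of crossings of $j$ before the next crossing of $i$, or the end of the list, is at most $e^{c(j-i)}$. It follows that
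\[
G_j\le e^{c(j-i)}+H_{ji}H_{ij}G_j\le e^{c(j-i)}+G_j/e ,
\]
which proves the lemma. The next lemma translates the tails into properties of levels.

\smallskip
\emph{Lemma 2.}---Fix $0<\ua<\alpha_-$, $0<\ub<\beta_-$ and $\oa>\alpha_+$. (a) For all large $j$, $\pi_j\ge\ua\lambda_j$ and $\pi_j\ge\ub(\lambda_j+j)$. (b) For all large $x$, some level has $\lambda_j\ge x$ and $\pi_j\le\oa x$.
\smallskip

For (a), Eq.~\eqref{eq:geom} gives $P(M_j\ge G_j/2)\ge h_j/2$. On this event, $D\ge G_j/2$ and $\widetilde S:=\sum_{\ell<D}q_\ell Y_\ell\ge e^jG_j/2$. Because $D\le S$, for $s\ge1$ and small $\delta>0$,
\[
P(\widetilde S\ge s)\le P(S\ge s^{1-\delta})+(s+1)P(Y_0>s^\delta).
\]
The last term decays faster than any power. So for any positive $\alpha'<\alpha_-$ and $\beta'<\beta_-$ there is a constant $C$ with $h_j\le CG_j^{-\alpha'}$ and $h_j\le C(e^jG_j)^{-\beta'}$ for all $j$. Take $\alpha'>\ua$ and $\beta'>\ub$. The constant is then absorbed because $\pi_j\to\infty$.

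For (b), choose $\alpha'$ and $\delta>0$ with $\alpha_+<\alpha'<(1-\delta)\oa$. For large $t$, put $J=\lceil2\alpha'\ln t/\ub\rceil$, so that $P(S\ge e^J)\le t^{-2\alpha'}$. If $D>t$ and $S<e^J$, then for some $j<J$ more than $t/J$ layers have $q_\ell\in[e^j,e^{j+1})$. Each such layer crosses $j$ whenever $Y_\ell\ge1$ and $Y_\ell|V_\ell|^2\le1/e$. These are independent trials with a fixed success probability $\kappa>0$. The Chernoff bound and Eq.~\eqref{eq:geom} give
\[
P(D>t)\le t^{-2\alpha'}+Je^{-\frac{\kappa t}{8J}}+\sum_{j<J}h_j\Big(1-\frac1{G_j}\Big)^{\lfloor\frac{\kappa t}{2J}\rfloor}.
\]
The left side is at least $t^{-\alpha'}$, while the summands with $G_j<t^{1-\delta}$ decay faster than any power. Hence some level has $G_j\ge t^{1-\delta}$ and $h_j\ge t^{-\alpha'}/(2J)$. Setting $x=(1-\delta)\ln t$ proves (b).

Now suppose that Eq.~\eqref{eq:obstruction} has no solution. Then $c(1-\vt)(\vt\alpha_+/\beta_--1)<1$ on $[\alpha_-/\alpha_+,1]$. By compactness, we can choose $\ua,\oa,\ub$ as in Lemma 2 and $\eta\in(0,1)$ such that, with $A=\oa/\ub$,
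\begin{equation}\label{eq:slack}
c(1-\vt+\eta)(A\vt-1)\le1-\eta\quad\text{on }[\ua/\oa,1].
\end{equation}
Fix $\alpha'\in(\alpha_+,\oa)$ and $K>1/\ua$ with $K\alpha'/(K-1/\ua)<\oa$. Take $x_0\ge1/\eta$ so large that every level with $\lambda_j\ge x_0$ has $j\ge1$ and obeys Lemma 2(a), and that Lemma 2(b) holds with $\alpha'$ for $x\ge x_0$.

I select levels recursively. Let $j_k$ minimize $K\pi_j-\lambda_j$ among the levels with $\lambda_j\ge x_{k-1}+K$, and put $x_k=\lambda_{j_k}$ and $p_k=\pi_{j_k}$. The minimum exists, because the set is nonempty and $K\pi_j-\lambda_j\ge(K-1/\ua)\pi_j\to\infty$ on it. For $m>k$, level $j_m$ was a candidate at stage $k$, so
\[
K(p_m-p_k)\ge x_m-x_k\ge K .
\]
The selected levels are thus distinct, and Lemma 1 applies to every pair of them. Comparison with the level from Lemma 2(b) gives $(K-1/\ua)p_k\le K\alpha'(x_{k-1}+K)$. For $x_0$ large enough, this means $p_k\le\oa x_{k-1}$. Writing $\vt_k=x_{k-1}/x_k$, Lemma 2(a) now yields
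\begin{equation}\label{eq:location}
\ua/\oa\le\vt_k<1,\qquad j_k\le(A\vt_k-1)x_k .
\end{equation}

Let $i<j_k$ be another selected level. Lemma 1 and Eqs.~\eqref{eq:slack} and \eqref{eq:location} give
\[
c(j_k-i)\ge x_k-1\ge(1-\eta)x_k\ge c(1-\vt_k+\eta)j_k ,
\]
so $i/j_k\le\vt_k-\eta\le(1-\eta)\vt_k$. Sort $j_1,\dots,j_n$ by size and multiply this bound over consecutive pairs. Every $\vt_k$ except one appears, and the product of all $n$ of them is $x_0/x_n$. Therefore
\[
\frac1{Ax_n}\le\frac{\min_{k\le n}j_k}{\max_{k\le n}j_k}\le(1-\eta)^{n-1}\,\frac{\oa}{\ua}\,\frac{x_0}{x_n}.
\]
This is false for large $n$. The form of Eq.~\eqref{eq:chain} was never used, so Theorem 1 is proved. $\square$

\medskip
Secondly, both inequalities in Eq.~\eqref{eq:obstruction} can be saturated at once. The mechanism is that of trap models~\cite{bouchaud}, in which a mixture of exponential waiting times imitates a power law~\cite{whitt}.

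\smallskip
\emph{Theorem 2.}---Let $\alpha>0$, $0<\vt<1$ and $g=g(\vt)$. With $\sigma_w=1$ and $\sigma_b=0$, there is an odd nondecreasing step activation for which
\begin{equation}\label{eq:attained}
\alpha_-=\alpha,\qquad\alpha_+=\alpha/\vt,\qquad\beta_\pm=\alpha_\pm/g .
\end{equation}
For this activation, conditionally on $D>t$, $\ln S/\ln D\to g$ in probability as $t\to\infty$. Equation~\eqref{eq:attained} is also attained by an odd nondecreasing $C^\infty$ activation.
\smallskip

\emph{Proof.} Fix $\omega\in\{0,1\}$. For $k\ge0$, now set
\begin{equation}
\begin{aligned}
x_k&=\vt^{-k}N\ln(3N), & Q_k&=e^{(g-1)x_k},\\
\mu_k&=x_k+\alpha(x_{k+1}-x_k),\quad & E_k&=(2\mu_k+\omega)Q_k .
\end{aligned}
\end{equation}
The definition of $g$ gives $Q_k/Q_{k-1}=e^{x_k/c}>9N^2$. Let $\phi_\omega(u)=0$ for $u^2\le E_0$, and for $k\ge1$ let
\begin{equation}
\phi_\omega(u)=\operatorname{sgn}(u)\sqrt{Q_k}\quad\text{if }E_{k-1}<u^2\le E_k .
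\end{equation}
Say that layer $\ell\ge1$ is \emph{on step} $k\ge1$ if $Q_k/N\le q_\ell\le Q_k$. This happens exactly when $\max_i(z_i^{\ell-1})^2\in(E_{k-1},E_k]$. The only other possibility is $q_\ell=0$, called step $0$, which ends the avalanche. If $T_k$ counts the layers on step $k\ge1$, then
\begin{equation}\label{eq:DS}
D=1+\sum_kT_k,\quad \frac1N\sum_kQ_kT_k\le S\le1+\sum_kQ_kT_k .
\end{equation}

Let $Z$ be a standard Gaussian. The following estimates hold as $k\to\infty$, uniformly for $q$ on step $k$.

(A) The next layer is on a lower step with probability $P(Z^2\le E_{k-1}/q)^N=e^{-x_k+o(x_k)}$.

(B) It is on step $m>k$ or above with probability at most $Ne^{-E_{m-1}/2Q_k}$. This is at most $Ne^{-\mu_k}$ for $m=k+1$, and at most $N\exp(-e^{x_{m-1}/c})$ for $m\ge k+2$.

(C) The next variance is exactly $Q_k$ with probability $1-o(1)$. From $q=Q_k$, the chain moves to step $k+1$ with probability $e^{-\mu_k+o(x_k)}$.

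The bounds in (B) hold for every $k$, and with $k=0$ for the initial state $q_0=1\le Q_0$. For each fixed $k$, the probabilities of moving directly to steps $0$ and $k+1$ are bounded away from zero.

For the lower bound on the tails, watch the chain on step $k$ two layers at a time. By (C), each pair carries it through $Q_k$ to step $k+1$ with probability at least $e^{-\mu_k+o(x_k)}$. By (A) and (B), it leaves step $k$ during the pair with probability at most $e^{-x_k+o(x_k)}$. Its first departure therefore leads to step $k+1$ with probability at least the ratio, $e^{-\alpha(x_{k+1}-x_k)+o(x_k)}$. Multiply over the steps, noting that the errors sum to $o(x_k)$ because $x_k$ grows geometrically. For each small $\delta>0$, this and the bound on leaving give
\begin{equation}\label{eq:lower}
\begin{aligned}
&P(T_k\ge1)\ge e^{-\alpha x_k+o(x_k)},\\
&P(T_k>e^{(1-\delta)x_k}\mid T_k\ge1)\to1 .
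\end{aligned}
\end{equation}

For the upper bound, fix $0<\alpha'<\alpha$ and give step $k$ the weight $\Lambda_k=e^{\alpha'x_k}$. On step $k$, the mean change of weight in one layer is at most
\[
Ne^{-\mu_k}\Lambda_{k+1}+N\!\!\sum_{m\ge k+2}\!\!\Lambda_me^{-e^{x_{m-1}/c}}-\Lambda_ke^{-x_k+o(x_k)} .
\]
The first term equals $N\Lambda_ke^{-x_k-(\alpha-\alpha')(x_{k+1}-x_k)}$, and the sum is doubly exponentially small. The mean change is thus negative for large $k$. On the finitely many other steps it is bounded. The expected number of layers spent on those steps is also bounded, since each such layer ends the avalanche with probability bounded below. By optional stopping, from step $i<k$ the chain ever reaches step $k$ or above with probability at most $(\Lambda_i+C)/\Lambda_k$, for a constant $C$.

This has two consequences. The weight after the first layer has finite mean by (B), and $\alpha'<\alpha$ is arbitrary, so
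\begin{equation}\label{eq:upper}
P(T_m\ge1\text{ for some }m\ge k)\le e^{-\alpha x_k+o(x_k)} .
\end{equation}
Also, for large $k$, a chain that descends from step $k$ returns with probability at most $1/2$. Hence a layer on any step $i\le k$ is the last on that step with conditional probability at least $e^{-x_k+o(x_k)}$. For large $k$, it follows that
\begin{equation}\label{eq:time}
P\big(T_1+\dots+T_k>e^{(1+\delta)x_k}\big)\le k\exp(-e^{\delta x_k/2}).
\end{equation}

Combine Eqs.~\eqref{eq:DS}--\eqref{eq:time}, the last with $k-1$ in place of $k$. Uniformly for $(1+2\delta)x_{k-1}\le y\le(1-2\delta)x_k$,
\begin{equation}\label{eq:plateau}
\begin{aligned}
P(D>e^y)&=e^{-\alpha x_k+o(x_k)},\\
P(S>e^{gy})&=e^{-\alpha x_k+o(x_k)} .
\end{aligned}
\end{equation}
Across this range, $\alpha x_k/y$ runs from $\alpha/[\vt(1+2\delta)]$ down to $\alpha/(1-2\delta)$. Monotonicity of the tails covers the gaps between ranges, and letting $\delta\to0$ proves Eq.~\eqref{eq:attained}.

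To relate $S$ to $D$, take $\delta$ with $(1+\delta)\vt<1-\delta$, and define $k$ by $(1-\delta)x_{k-1}<\ln t\le(1-\delta)x_k$. Equation~\eqref{eq:lower} gives $P(D>t)\ge(1-o(1))P(T_k\ge1)$. The following events thus have probability $o(P(D>t))$: a visit above step $k$; $1\le T_k\le e^{(1-\delta)x_k}$; and the event in Eq.~\eqref{eq:time} for $k-2$, $k-1$ or $k$. On the rest of $\{D>t\}$, either $T_k>e^{(1-\delta)x_k}$, or $T_k=0$ and $T_{k-1}>t/2$. In both cases, the highest step $m$ visited has
\[
\tfrac12e^{(1-\delta)x_m}\le T_m\le D\le1+e^{(1+\delta)x_m}.
\]
Since $Q_mT_m/N\le S\le Q_mD$, we get $\ln S/\ln D=g+O(\delta)$, as claimed.

It remains to smooth the steps. The activations $\phi_0$ and $\phi_1$ differ only on the disjoint intervals $2\mu_kQ_k<u^2\le(2\mu_k+1)Q_k$. Interpolating there gives an odd nondecreasing $C^\infty$ function with $\phi_1^2\le\phi^2\le\phi_0^2$. Drive the three chains with the same standard Gaussians. All three squares are nondecreasing in $|u|$, so the variances stay ordered, and so do $D$ and $S$. Equation~\eqref{eq:plateau} holds for both staircases and hence for $\phi$. $\square$

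\medskip
Finally, I combine the two theorems. For a target $\tau_s,\tau_d>1$, define the error of a network as
\begin{equation}\label{eq:error}
\epsilon=\max_\pm\max\left\{\Big|\frac{\alpha_\pm}{\tau_d-1}-1\Big|,\ \Big|\frac{\beta_\pm}{\tau_s-1}-1\Big|\right\}.
\end{equation}
Put $\gamma=(\tau_d-1)/(\tau_s-1)$ and
\[
\gamma_N=1+\frac{2+\sqrt{2N+4}}{N},\quad A_N=\frac{(\sqrt{N+2}+\sqrt2)^2}{N}.
\]

\emph{Theorem 3.}---At width $N$, the minimum of $\epsilon$ over all measurable activations, variances $\sigma_w^2,\sigma_b^2$ and thresholds is
\begin{equation}\label{eq:main}
\epsilon_N=
\begin{cases}
\dfrac{1}{N(\gamma-1)-1}, & \gamma\ge\gamma_N,\\[3mm]
\dfrac{A_N-\gamma}{A_N+\gamma}, & \gamma<\gamma_N .
\end{cases}
\end{equation}
It is attained by an odd nondecreasing $C^\infty$ activation.
\smallskip

\emph{Proof.} If $\epsilon<1$, Theorem 1 applies and gives
\[
\frac{1-\epsilon}{1+\epsilon}\le\theta_N:=\max_{0<\vt<1}\min\Big\{\vt,\frac{\gamma\vt}{g(\vt)}\Big\}.
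\]
The function $g$ is increasing, and
\[
\frac{g(\vt)}{\vt}=\frac{1+2/N}{\vt}+\frac{2/N}{1-\vt}
\]
is convex, with minimum $A_N$ at the point $\vt_*$ where $g(\vt_*)=\gamma_N$. If $\gamma\ge\gamma_N$, the maximum is therefore reached where $g(\vt)=\gamma$, and $\theta_N=1-2/[N(\gamma-1)]$. Otherwise it is reached at $\vt_*$, and $\theta_N=\gamma/A_N$. In both cases $\epsilon\ge(1-\theta_N)/(1+\theta_N)=\epsilon_N$.

Conversely, apply Theorem 2 with the maximizing $\vt$ and $\alpha=(1+\epsilon_N)(\tau_d-1)\vt$. Then $\alpha_+=(1+\epsilon_N)(\tau_d-1)$. Since $g(\vt)\ge\gamma$, also $\beta_+\le(1+\epsilon_N)(\tau_s-1)$. The inequalities $\vt\ge\theta_N$ and $\gamma\vt/g(\vt)\ge\theta_N$ give $\alpha_-\ge(1-\epsilon_N)(\tau_d-1)$ and $\beta_-\ge(1-\epsilon_N)(\tau_s-1)$. $\square$

\begin{table}[t]
\caption{Least possible error, Eq.~\eqref{eq:error}, for the two classes of Ref.~\cite{source} and for equal exponents.}\label{tab:error}
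\begin{ruledtabular}
\begin{tabular}{lcccc}
Target & $\gamma$ & $\epsilon_N$ & Valid for & $N=1000$\\
\hline
DP & $2$ & $1/(N-1)$ & $N\ge6$ & $0.10\%$\\
RW & $3/2$ & $2/(N-2)$ & $N\ge16$ & $0.20\%$\\
$\tau_s=\tau_d$ & $1$ & $\sqrt{2/(N+2)}$ & $N\ge1$ & $4.5\%$
\end{tabular}
\end{ruledtabular}
\end{table}

\medskip
Table~\ref{tab:error} lists the main cases. The optimal error depends on the target only through $\gamma$. When $\gamma\ge\gamma_N$, the optimal step activation has $g=\gamma$, so its typical long avalanches obey iii) with the exact exponent. Since Theorem 1 allows any function of the whole layer, coupling the neurons within a layer, for example by normalization, cannot reduce the error.

The scope of these statements is the limit $t\to\infty$ at fixed width. They do not contradict the scaling over finite windows reported in Refs.~\cite{brains,source}, and they do not address limits in which $N\to\infty$ first. The optimal staircase is unbounded, as it must be: for a bounded activation, the chance of ending the avalanche at each layer is either zero or bounded below. Its asymptotic regime also lies far beyond practical depths, and I make no claim about trainability.

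In this Letter, I proved that a Gaussian network of finite width cannot have power-law tails for both avalanche size and duration, and I found the exact accuracy with which it can imitate them. For $\tau_d>\tau_s>1$, activation design reaches well beyond the DP and RW classes, with an unavoidable error of order $1/N$. That error comes from one property shared by all activations: a Gaussian layer can always shrink, at a cost in probability set by the volume of a ball in $N$ dimensions.

\end{document}
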